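# Learning In-Context Factual Recall End to End from Answers Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can read a few (subject, answer) pairs, recognize the relation that links them, and recall from its weights the answer for a new subject. Huang, Nichani, Lee and Ge formalized this as *in-context factual recall* (IC-recall). They analyzed fine-tuning with two forms of help: an MLP built by hand to contain every fact, and the true relation as a supervised intermediate token. We remove both. Our model starts with a random memory and a set of meaningless thought tokens, and is trained only on the cross-entropy of its final answer. No relation is ever named in the data.

For nearly uncorrelated relations and sufficiently long training prompts, we prove that SGD with a constant step size and temperature recovers the whole knowledge base in polynomial time. Each relation acquires its own thought token, and the MLP becomes the associative memory that was previously assumed. The model then answers every prompt that determines the relation, including prompts much shorter than those seen in training. A two-stage schedule learns $N$ facts from $\tilde O(N)$ sequences. This holds for a one-layer, single-head transformer with as few as one example per prompt, where it is optimal up to logarithmic factors even among learners that are told the relations.

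## 1 Introduction

In-context learning often selects knowledge that the model already has. Given "Kyoto → Japan, Lyon → France, Porto → ?", a model must notice that the examples list countries, and then recall a fact that is absent from the prompt. An influential explanation is that pretraining teaches the model a family of latent concepts and the prompt identifies one of them (Xie et al., 2022). This explanation describes the optimal predictor. It leaves open how gradient descent finds the concepts.

Huang et al. (2026) introduced the IC-recall task to study this behavior. Their transformer decodes the hidden relation and then decodes the answer. They prove that a few samples suffice to tune its attention, provided that the MLP already stores all (subject, relation, answer) triplets and that each training sequence is labeled with its relation. They leave end-to-end training open.

Without this help, the learning problem is circular. The model cannot file a fact under a relation until it can recognize the relation. It cannot recognize the relation until it has filed the facts, because a relation is an arbitrary table and all relations share the same answers. We show that gradient descent breaks this circle.

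### 1.1 Our Results

We keep the two decoding steps of Huang et al., but replace the relation tokens by $M$ *thought tokens* with no assigned meaning. There are $n$ subjects, $q$ answers, $m$ relations and $N=nm$ facts. The loss is the negative log-probability of the final answer.

**SGD discovers the relations (Theorem 1).** Consider a transformer with two fixed attention layers and a trainable memory, trained on long prompts from nearly uncorrelated relations. SGD with constant hyperparameters gives each relation its own token and stores every fact. The token is explicit: it is the one whose random initial weights correlate best with the table of the relation. The theorem covers up to $n^c$ random relations, for an absolute constant $c>0$. It allows binary answers, where each example carries only one bit.

**Relation labels save at most logarithmic factors (Theorem 2 and Proposition 3).** If thoughts are decoded greedily after $O(\log n)$ steps, then $\tilde O(N)$ sequences and $\tilde O(m)$ thought tokens suffice. For the one-layer, single-head transformer this covers up to $n/\mathrm{polylog}(n)$ random bijections. With a constant number of examples per prompt, every learner needs $\Omega(N)$ sequences, with or without labels. For the two-layer model, the upper bound extends to $nq/\mathrm{polylog}(n)$ relations, using longer prompts.

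These results do not subsume the fine-tuning theorem of Huang et al. That theorem treats dense families of relations, in which two-example prompts require a pairwise attention pattern.

### 1.2 Related works

**Associative memories.** Bietti et al. (2023), Nichani et al. (2025) and Vural et al. (2026) analyze how gradient steps store associations, and Garcia et al. (2026) construct bilinear fact-storing MLPs. In these works, the key of each fact appears in the input. Here one part of the key, the relation, is never observed.

**In-context use of stored knowledge.** The closest work is Huang et al. (2026). Vasudeva et al. (2026) study contextual recall after pretraining on text that signals the attribute type. Bu et al. (2025) assume embeddings in which relations act by vector addition. Our embeddings carry no information about the relations. To our knowledge, no earlier analysis of IC-recall learns both the facts and the relations from answers alone.

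**Learning without intermediate supervision.** Wen et al. (2025), Kim and Suzuki (2025) and Wang et al. (2025) exhibit tasks on which intermediate supervision or easier data helps greatly. Ran-Milo et al. (2026) prove that outcome rewards can teach a transformer to traverse a chain given in its prompt. Our loss treats the thought as a latent variable, as in Phan et al. (2023). The two decoding steps play a signaling game in the sense of Lewis (1969).

**Mixtures and symmetry breaking.** Specialization determined by the initialization appears in the mixture-of-experts analysis of Chen et al. (2022). Kong et al. (2020) learn mixtures of regression tasks by estimating a subspace and then clustering. Our proof of Theorem 2 finds a similar procedure inside SGD. It draws on the noisy power method (Hardt and Price, 2014), clustering by averaging random initial values (Becchetti et al., 2017), and hashing by random projections (Charikar, 2002).

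## 2 Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Logarithms are natural.

### 2.1 Transformer architecture

**Vocabulary and embedding.** There are $n$ subjects, $q$ answers with $2\le q\le n$, and $M\ge2$ thoughts. The three kinds of tokens occupy orthogonal subspaces, so a hidden state is a triple $h=(h_{\rm sub},h_{\rm ans},h_{\rm th})$. Subjects and thoughts have one-hot embeddings $e_s$ and $e_j$. Answers have centered one-hot embeddings
$$\phi(a)=\sqrt{\tfrac q{q-1}}\,\big(e_a-\tfrac1q\mathbf 1\big).$$
These are unit vectors with pairwise inner product $-1/(q-1)$. They satisfy $\sum_a\phi(a)=0$ and $\sum_a\phi(a)\phi(a)^\top\preceq2I$. Write $e(s,a)=e_s\otimes\phi(a)$.

**MLP.** The memory is a matrix $W=[w_1,\dots,w_M]\in\mathbb R^{nq\times M}$. The MLP outputs the logits
$$\langle w_j,\,h_{\rm sub}\otimes h_{\rm ans}\rangle\ \text{ for thought } j,\qquad \langle Wh_{\rm th},\,h_{\rm sub}\otimes\phi(a)\rangle\ \text{ for answer } a.$$
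Since $4uv=(u+v)^2-(u-v)^2$, this is an MLP with quadratic activation. Its first layer is fixed and independent of the facts. Its output weights are shared between the two directions.

Let $W_s\in\mathbb R^{q\times M}$ be the block of subject $s$, let $w_j(s)$ be its $j$-th column, and put $\|W\|_\infty=\max_s\|W_s\|_F$.

**Architecture.** On a prompt $(s_1,a_1,\dots,s_k,a_k,s_{k+1})$, the model decodes a thought and then an answer. As in Huang et al., attention depends only on position, and tokens of the wrong kind are masked. The two output distributions are
$$p_j=\mathrm{softmax}_j\big(\langle w_j,z\rangle/T\big),\qquad R_j(a)=\mathrm{softmax}_a\big(\langle w_j,x\otimes\phi(a)\rangle\big),$$
where $T$ is the temperature of the thought. We consider two ways to compute $z$ and $x$, each normalized by factors depending only on $k$.

* **One-layer model.** A single head attends uniformly to the prompt in the first step. In the second step it uses weights $v=\mathrm{softmax}(\omega)$, with $\omega\in\mathbb R^{2k+1}$, and the residual connection supplies the thought. Thus
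$$z=\frac1k\sum_{i\le k+1}\sum_{l\le k}e(s_i,a_l),\qquad x=(2k+1)\sum_{i\le k+1}v_{2i-1}e_{s_i}.$$
* **Two-layer model.** Each position attends to itself and its predecessor and applies the MLP. A second attention layer averages the thought logits over the answer positions. Thus
$$z=\frac1k\sum_{i\le k}e(s_i,a_i),\qquad x=e_{s_{k+1}}.$$

### 2.2 IC-recall task

A knowledge base consists of $m$ functions from subjects to answers, called relations.

**Definition 1 (IC-recall without labels).** Draw a relation $r$ and subjects $s_1,\dots,s_{k+1}$ independently and uniformly, and set $a_i=r(s_i)$. The learner sees the prompt $(s_1,a_1,\dots,s_k,a_k,s_{k+1})$ and the target $a^*=a_{k+1}$. It never sees $r$.

Huang et al. take $k=2$, bijective relations and distinct subjects. Requiring distinct subjects changes the law of a prompt by $O(k^2/n)$ in total variation.

### 2.3 Training loss for the IC-recall task

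The loss on one sequence is
$$\ell=-\log\sum_jp_jR_j(a^*).$$
Let $\pi_j\propto p_jR_j(a^*)$ be the posterior over thoughts. Then
$$-\nabla_{w_j}\ell=\frac{\pi_j-p_j}{T}\,z+\pi_j\,x\otimes\Big(\phi(a^*)-\sum_aR_j(a)\phi(a)\Big).\tag{1}$$
At $T=0$, the model uses the greedy thought $\hat\jmath=\arg\max_j\langle w_j,z\rangle$. The loss is then $-\log R_{\hat\jmath}(a^*)$, differentiated with $\hat\jmath$ held fixed. Throughout, $y=x\otimes\phi(a^*)$.

## 3 MLP associative memory

We first describe the memory that training will find. The *table* of a relation is $f_r=\sum_se(s,r(s))$, so $|f_r|^2=n$. Let $\alpha_{rr'}$ be the fraction of subjects on which $r$ and $r'$ agree. The correlation matrix of the tables is
$$\Sigma_{rr'}=\frac{\langle f_r,f_{r'}\rangle}n=\frac{q\alpha_{rr'}-1}{q-1}.$$
Let $\Delta=\max_{s,a}|\{r:r(s)=a\}|$ be the largest number of relations consistent with one example.

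The initial memory is a multiple of a standard Gaussian matrix $G=[g_1,\dots,g_M]$. Define the *name* of a relation, and the target memory, by
$$J(r)=\arg\max_j\langle g_j,f_r\rangle,\qquad W^*=\sum_rf_r\,e_{J(r)}^\top .$$
When $J$ is injective, $W^*$ stores every triplet $(s,J(r),r(s))$. Up to scale and a common shift, it gives the names the same logits that the construction of Huang et al. gives the relation tokens.

The first lemma shows that names are stable and rarely collide.

**Lemma 1.**

(a) For $0<u\le1$, the two largest values of $\langle g_j,f_r\rangle/\sqrt n$ differ by at most $u$ with probability at most $u(\sqrt{2\log2M}+2)$.

(b) If $|\Sigma_{rr'}|\log(2M)\le1/10$, then $\Pr[J(r)=J(r')]\le3/M$.

Our theorems hold for fixed knowledge bases. The second lemma evaluates their hypotheses for random ones.

**Lemma 2.** Let $m\le nq$ and $\Delta_0=2m/q+10\log n$. The following hold with probability $1-O(1/n)$.

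(a) Independent uniform functions satisfy $\Delta\le\Delta_0$ and $\|\Sigma-I\|=O\big(\sqrt{\Delta_0\log(n)/n}+\Delta_0\log(n)/n\big)$.

(b) For $q=n$, independent uniform bijections satisfy $\Delta\le\Delta_0$ and $\max_r\sum_{r'\ne r}\alpha_{rr'}\le(2m+10\log n)/n$.

Both lemmas are proved in Appendix A.

## 4 Training dynamics for IC-recall

**Algorithm 1: SGD on final answers.** Every step uses a fresh batch.

* **Initialization.** Set $W=T\sigma G$ and $\omega=0$.
* **Stage 1.** Take $L$ steps on $W$ at temperature $T$, with batch size $B$ and step size $\eta=MNT/2$.
* **Stage 2 (used only in Theorem 2).** Set $T=0$ and $\Lambda=10\log n$. Take one step on $W$ with batch size $B$ and step size $\Lambda N$. In the one-layer model, then take one step on $\omega$ with batch size $\lceil50\log(2/\varepsilon)\rceil$ and step size $1$.

Our first theorem concerns Stage 1 alone, which is ordinary SGD.

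**Theorem 1.** There is an absolute integer constant $C$ such that the following holds for all large $n$. Let $M\ge m$ and $K=M\log n$, and assume
$$\|\Sigma-I\|\le K^{-C},\qquad K^C\le k\le n.$$
Run Stage 1 on the two-layer model with $\sigma=n^{-C}$, $T=\sigma^2$, $L=T^{-2}$ and $B\ge T^{-11}$. With probability at least $1-4m^2/M-1/n$:

1. The names $J(r)$ are distinct, and $\|W-\beta W^*\|_\infty\le n^{-2}$ for some $\beta\ge3\log n$.
2. On every prompt with between $1$ and $n$ examples that is consistent with exactly one relation $r$, the model emits $J(r)$ and then the correct answer with probability at least $1-1/n$.

By Lemma 2, the correlation hypothesis holds for $m\le n^c$ random functions with $M=\lceil m^2\log n\rceil$, for an absolute $c>0$ and every $q$. The polynomial cost in Theorem 1 is large. Stage 2 makes the number of sequences nearly linear.

**Theorem 2.** There is an absolute constant $C$ such that the following holds for all large $n$ and all $0<\varepsilon<1/2$. Assume one of these two settings.

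(a) *One-layer model.* The relations are bijections, $k\ge1$, and, with $K=k\Delta\log(n)/\varepsilon$,
$$\frac mn+\max_r\sum_{r'\ne r}\alpha_{rr'}\le K^{-C}.$$

(b) *Two-layer model.* With $K=\log(n)/\varepsilon$, we have $\|\Sigma-I\|\le K^{-C}$ and $\Delta K^C\le k\le n$.

Run Algorithm 1 with $M=\lceil mK^C\rceil$, $B=\lceil NK^C\rceil$, $L=\lceil5\log n\rceil$ and any $0<\sigma,T\le n^{-C}$. This uses $O(NK^C\log n)$ sequences. With probability at least $1-\varepsilon$, both of the following hold:

1. $\|W/\Lambda-W^*\|_F^2\le\varepsilon N$.
2. On a fresh prompt, the model emits $J(r)$ and then the correct answer with probability at least $1-\varepsilon$.

Fix $\varepsilon$. By Lemma 2, setting (a) includes $m\le n/\mathrm{polylog}(n)$ random bijections for every fixed $k$. Setting (b) includes $m\le nq/\mathrm{polylog}(n)$ random functions with $k=(1+m/q)\,\mathrm{polylog}(n)$.

In setting (a) there are about $mn^{k+1}$ prompts, so training sees a vanishing fraction of them. The sample size cannot be improved by more than logarithmic factors.

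**Proposition 3.** For independent uniform bijections, every learner trained on $\nu$ sequences has expected accuracy at most $(k+1)(\nu/N+1/n)$. This holds even if it is told the relation of every training and test sequence.

The proofs are in Appendices B, C and D. We now explain the mechanism.

### 4.1 Warm up: orthogonal tables and infinite prompts

Put $U=W/T$, and let $c_r=U^\top f_r/n\in\mathbb R^M$ be the average thought logits of relation $r$. Consider the idealization in which $\Sigma=I$, prompts and batches are infinite, and $T\to0$. The relations then decouple:
$$c_r\leftarrow c_r+\frac M2\nabla\psi(c_r),\qquad\psi(c)=\langle\mathrm{softmax}(c),c\rangle.\tag{2}$$

**First phase: agreement.** Near zero, (2) doubles the differences between the coordinates of $c_r$. Directions orthogonal to all tables do not grow. The facts of one relation therefore come to share one random ranking of the thoughts.

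**Second phase: naming.** Every step of (2) increases the lead of the first-ranked thought. The model eventually emits $J(r)$ almost deterministically. The loss is still close to $\log q$ at this point.

**Third phase: storage.** Once the names are fixed and distinct, the answer loss behaves like the convex loss that relation labels would have provided. Gradient descent on that loss writes each table under its name.

Appendix B makes these three phases rigorous.

### 4.2 Analysis on the first decoding step

With $\tilde O(N)$ sequences, each fact is a target only polylogarithmically many times. The batch noise is then far larger than the share of the initialization that lies along any one table. We separate the two sources of randomness. Conditionally on the data, the first $O(\log n)$ steps apply nearly the same linear map to every column of $G$. We show that this map is close to the projection onto the tables *in Frobenius norm*. Greedy decoding then hashes each prompt to the name of its relation.

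In the next three lemmas we assume the hypotheses of Theorem 2. We call a quantity **small** if it is at most $K^{c_1-c_2C}$ for absolute constants $c_1,c_2>0$.

**Lemma 4.** After Stage 1, the probability that $\hat\jmath\ne J(r)$, over training and a fresh prompt, is small.

### 4.3 Analysis on the second decoding step

The model now supplies its own relation labels. One gradient step turns these labels into a memory.

**Lemma 5.** Except with small probability, the following hold after the step on $W$ in Stage 2.

1. The quantity $\|W/\Lambda-W^*\|_F^2/N$ is small.
2. For each $i\le k+1$, a fresh prompt satisfies $\hat\jmath=J(r)$ and $|w_{J(r)}(s_i)/\Lambda-\phi(a_i)|\le0.01$, except with small probability.

The one-layer model must also learn which subject is the query. This takes only $O(\log(1/\varepsilon))$ sequences.

**Lemma 6.** In setting (a), the final attention satisfies $v_{2k+1}\ge0.99$, except with probability $\varepsilon/2$ plus a small quantity.

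## 5 Conclusion

The memory and the relation tokens used in IC-recall can both be learned from final answers. Random initialization proposes a name for each relation, and gradient descent makes all facts of that relation agree on it. For up to $n/\mathrm{polylog}(n)$ random bijections, this costs only logarithmic factors more data than supervised memorization.

The analysis has several limitations. Relations must be equally frequent and nearly uncorrelated. The initialization and temperature are polynomially small. The first MLP layer is fixed, as is all attention other than $\omega$. The result without stages needs the two-layer model and long training prompts. Learning strongly correlated relations, or learning $m\gg q$ relations from short prompts, remains open.

## Appendix A. Properties of the associative memory

**Proof of Lemma 1.** The variables $X_j=\langle g_j,f_r\rangle/\sqrt n$ are independent standard Gaussians.

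(a) Given that the second largest equals $b$, the largest is a Gaussian conditioned to exceed $b$. The Gaussian hazard rate at $t$ is at most $|t|+1$. Hence the conditional probability of a gap at most $u$ is at most $u(|b|+2)$. Now use $\mathbb E\max_j|X_j|\le\sqrt{2\log2M}$.

(b) Put $\rho=\Sigma_{rr'}$. The scores of $r'$ are $\rho X_j+\sqrt{1-\rho^2}Z_j$, with $Z$ an independent standard Gaussian vector. Except with probability $1/(2M)$, we have $\max_j|X_j|\le2\sqrt{\log2M}$. A collision then requires
$$Z_{J(r)}+\delta\ge\max_{j\ne J(r)}Z_j,\qquad \delta=5|\rho|\sqrt{\log2M}.$$
By a Gaussian change of measure and symmetry, this has probability
$$\frac1M\,\mathbb E\,e^{\delta\max_jZ_j-\delta^2/2}\le\frac1Me^{\delta\sqrt{2\log M}}\le\frac{2.1}M.$$
The first inequality is Gaussian concentration for the $1$-Lipschitz function $\max_jZ_j$. ∎

**Proof of Lemma 2.** In both cases, the number $Y$ of relations with $r(s)=a$ is $\mathrm{Binomial}(m,1/q)$. Thus $\mathbb Ee^Y\le e^{2m/q}$ and $\Pr[Y>\Delta_0]\le n^{-10}$. A union bound controls $\Delta$.

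(a) The matrix $\Sigma$ is the average over $s$ of the independent positive semidefinite matrices $\big(\langle\phi(r(s)),\phi(r'(s))\rangle\big)_{r,r'}$. Each has mean $I$ and norm at most $m$. Replace such a matrix by zero when some count at $s$ exceeds $\Delta_0$. This changes its mean by at most $n^{-7}$, and makes its norm and the norm of its second moment $O(\Delta_0)$. Apply Lemma 9.

(b) The number of agreements of a uniform bijection with a fixed one has all factorial moments at most $1$. Its exponential moment is therefore at most $e^{e-1}$. Given $r$, these counts are independent over $r'\ne r$. Markov's inequality for the exponential of their sum, and a union bound over $r$, finish the proof. ∎

## Appendix B. Proof of Theorem 1

We choose large constants $C_1\ll C_2\ll C$, in that order, and then take $n$ large. Exponents written $O(1)$ do not depend on these constants. Note that $K^C\le n$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/M$.

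**The good event.** By Lemma 1, except with probability $4m^2/M$, the names are distinct and the gap in Lemma 1(a) exceeds $M^{-2}$ for every $r$. Except with probability $1/(2n)$, all entries of $G$ and all $\langle g_j,f_r\rangle/\sqrt n$ are at most $\log n$ in absolute value.

By (1), a single gradient has Frobenius norm at most $4/T$. Chebyshev's inequality and a union bound show that each of the $L$ updates of $W$ is within $T^4$ of the corresponding population update, except with probability
$$L\,(2MN)^2/(BT^8)\le1/(2n).$$
We work on the intersection of these events.

**The update.** Put $U=W/T$ and $c_r=U^\top f_r/n$. Write $p(\cdot)$ for softmax and $S=\mathrm{diag}(p)-pp^\top$ for its Jacobian. By Lemma 8, a population step adds $\frac{MN}2\mathbb E\nabla\Psi_T(U)$ to $U$, and
$$\nabla\Psi_0(U)=z\big(S(U^\top z)U^\top y\big)^\top+y\,p(U^\top z)^\top.$$
Given $r$, the vector $y$ is independent of $z$ and has mean $f_r/n$. The examples are exchangeable. Therefore, as long as $\|U\|_\infty\le n$,
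$$U_s^+=U_s+\frac M2\sum_r\phi(r(s))\,b_{r,s}^\top+O(n^{O(1)}\sigma^2),\tag{3}$$
where
$$b_{r,s}=\mathbb E\big[S(U^\top z)c_r\mid r,\ s_1=s\big]+\mathbb E\big[p(U^\top z)\mid r\big].$$
The error in (3) includes the batch noise and the replacement of $\Psi_T$ by $\Psi_0$.

### B.1 First phase: agreement

Let $d=\|U\Pi\|_\infty$. The vector $b_{r,s}$ depends only on $U\Pi$, and $|\Pi U^\top z|,|\Pi c_r|\le d$. Since $S(0)=\Pi/M$ and $\mathbb E[U^\top z\mid r]=c_r$, Taylor expansion gives
$$b_{r,s}=\frac1M\mathbf 1+\frac2M\Pi c_r+O(d^2).$$
Substituting into (3), we obtain
$$U_s^+\Pi=U_s\Pi+\sum_r\phi(r(s))(\Pi c_r)^\top+\mathrm{err},\qquad \Pi c_r^+=\Pi c_r+\sum_{r'}\Sigma_{rr'}\Pi c_{r'}+\mathrm{err},\tag{4}$$
where each error is $O(K^2d^2+n^{O(1)}\sigma^2)$.

Put $\rho_t=2^t\sigma/\sqrt n$, and let $X_t$ have columns $\Pi c_r/\rho_t$ at step $t$. Let $t_1$ be the first step with $\rho_t\ge K^{-C_1}$. Then $t_1=O(C\log n)\le K^2$. Initially $\|X_0\|_F\le K$ and $d_0\le n\sigma$. We claim that for $t\le t_1$,
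$$d_t\le n\sigma+3K^2\rho_t,\qquad\|X_t-X_0\|_F\le\frac1{4M^2}.\tag{5}$$

Suppose (5) holds through step $t<t_1$. Each of these steps adds $O(K^2)$ to $\|U\|_\infty$, so (3) remains valid. The errors in (4) at step $t$ are at most
$$K^{O(1)}\rho_t^2+n^{O(1)}\sigma^2\le K^2\rho_t.$$
The main term in the first recursion has norm at most $\sqrt m\|X_t\|_F\rho_t\le2K^2\rho_t$. This proves the first bound at step $t+1$.

The second recursion reads $X_{t+1}=X_t(I+\Sigma)/2+\mathrm{err}/\rho_{t+1}$. Summing its increments gives
$$\|X_{t+1}-X_0\|_F\le t_1K\|\Sigma-I\|+K^{O(1)}\rho_t+n^{O(1)}\sigma\le\frac1{4M^2}.$$
This proves (5).

The initial gaps exceed $M^{-2}$. At step $t_1$ we therefore have $\|U\|_\infty\le K^{O(1)}$ and
$$c_{r,J(r)}-c_{r,j}\ge\frac{\rho_{t_1}}{2M^2}\ge K^{-C_1-2}\qquad\text{for all } r\text{ and all }j\ne J(r).\tag{6}$$

### B.2 Second phase: naming

For $\psi(c)=\langle p(c),c\rangle$, we have $\nabla\psi(c)=S(c)c+p(c)$. Its coordinates are
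$$\partial_j\psi=p_j\,(1+c_j-\psi(c)),$$
and they sum to $1$. The quantity $\max_jc_j-\psi(c)$ is nonnegative and at most the entropy of $p(c)$, hence at most $\log M$. It follows that $\|\nabla\psi\|_1\le1+2\log M$.

Given $r$, the vector $U^\top z$ averages $k$ independent vectors of mean $c_r$ and norm at most $\|U\|_\infty$. Even after conditioning on $s_1$, its expected distance from $c_r$ is $O(\|U\|_\infty/\sqrt k)$. As $p$ and $S$ are Lipschitz,
$$b_{r,s}=\nabla\psi(c_r)+O\big((1+\|U\|_\infty)^2/\sqrt k\big).$$

Consider the next $t_2=\lceil K^{C_2}\rceil$ steps. By induction, $\|U\|_\infty\le K^{C_2+O(1)}\le n$ throughout, and
$$U^+=U+\frac M2\sum_rf_r\nabla\psi(c_r)^\top+O(K^{-C/3}),\qquad c_r^+=c_r+\frac M2\nabla\psi(c_r)+O(K^{-C/3}).\tag{7}$$
The first error is measured in $\|\cdot\|_\infty$ and uses $k\ge K^C$. The second also uses $\|\Sigma-I\|\le K^{-C}$.

Fix $r$ and write $J=J(r)$, $c=c_r$ and $\gamma_j=c_J-c_j$. While $J$ is the largest coordinate,
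$$\partial_J\psi-\partial_j\psi=(p_J-p_j)(1+c_J-\psi(c))+p_j\gamma_j\ge\frac{1-e^{-\gamma_j}}M.$$
Together with (6) and (7), this gives
$$\gamma_j^+\ge\gamma_j+\tfrac14\min(\gamma_j,1)\qquad(j\ne J).$$
Thus $J$ stays largest. All gaps reach $1$ within $O(C_1\log K)\le K$ steps, and then grow by at least $1/4$ per step.

For $j\ne J$ we have $|\partial_j\psi|\le e^{-\gamma_j}(1+\gamma_j+\log M)$. Since the coordinates of $\nabla\psi$ sum to $1$, the sum of $|\nabla\psi(c_r)-e_{J(r)}|$ over the whole phase is $K^{O(1)}$. Summing (7) yields
$$\|U-\tfrac12Mt_2W^*\|_\infty\le K^{O(1)}.$$
Put $\beta_0=TMt_2/2$. For $C_2$ large, the phase ends with
$$\|W-\beta_0W^*\|_\infty\le\beta_0/100.\tag{8}$$

### B.3 Third phase: storage

Restart the step counter. We compare SGD with gradient descent on the labeled loss
$$\mathcal L^\circ(W)=\mathbb E\big[-\log R_{J(r)}(a^*)\big].$$
Because the names are distinct, $\mathcal L^\circ$ is a sum of convex, $(1/N)$-smooth functions of the separate vectors $w_{J(r)}(s)$. Since $\eta\le N$, its gradient step is nonexpansive on each of these vectors, and hence in $\|\cdot\|_\infty$.

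By symmetry among the wrong answers, this step maps $\beta_tW^*$ to $\beta_{t+1}W^*$, where
$$\beta_{t+1}=\beta_t+\frac{MT}2\cdot\frac{q}{e^{\beta_tq/(q-1)}+q-1}.\tag{9}$$
We claim that the actual iterates satisfy
$$\|W_t-\beta_tW^*\|_\infty\le\beta_0/50\tag{10}$$
until training ends.

Assume (10) at step $t$. A prompt from $r$ has $\langle f_r,z\rangle=1$. For $r'\ne r$, the number $\langle f_{r'},z\rangle$ averages $k$ independent variables in $[-1,1]$ with mean $\Sigma_{rr'}$. By Hoeffding's inequality, all these averages are at most $1/2$, except with probability $me^{-k/10}$.

On a prompt where they are at most $1/2$, every $j\ne J(r)$ has $p_j/p_{J(r)}\le e^{-\beta_t/(3T)}$. All answer logits are at most $2\beta_t$ in absolute value, so
$$\pi_j/\pi_{J(r)}\le e^{-\beta_t/(3T)+8\beta_t}\le e^{-\beta_0/(4T)}.$$
Both $k$ and $\beta_0/T$ are at least $\log^2n$, while $1/T$ is polynomial in $n$. The exceptional prompts have gradients of norm at most $4/T$. By (1), the population gradient thus differs from $\nabla\mathcal L^\circ(W_t)$ by less than any fixed power of $1/n$.

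Including batch noise, each step increases the left side of (10) by at most $2T^4$. The total increase is at most $2T^2\le\beta_0/100$. With (8), this proves (10).

While $\beta_t\le3\log n$, the increment in (9) is at least $Tn^{-6}/2$. This phase lasts at least $T^{-2}/2$ steps, so the final value satisfies $\beta\ge3\log n$. Also $\beta_0/50\le n^{-2}$. This proves part 1.

For part 2, take a prompt with $k'\le n$ examples that is consistent only with $r$. Every other relation disagrees on some example, so $\langle f_{r'},z\rangle\le1-1/k'$. Unused thoughts have score zero under $W^*$. Thus the logit of $J(r)$ leads by at least $(\beta/n-2n^{-2})/T\ge n$. Given this thought, the logit of the correct answer leads by at least $\beta-2n^{-2}$. The total error probability is at most $Me^{-n}+qe^{1-\beta}\le1/n$. ∎

## Appendix C. Proof of Theorem 2

Small quantities remain small under finite sums, square roots and multiplication by $K^{O(1)}$. By Markov's inequality, a nonnegative variable with small mean is small except with small probability.

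The hypotheses imply $K^C\le n$, so $1/n$ is small. They also imply $m\le n^2$ and $M\le2n^3$. As before, exponents $O(1)$ do not depend on $C$. Until the last step, $\omega=0$.

Let $F$ have columns $f_r/\sqrt n$, so that $F^\top F=\Sigma$. Let $P$ be the orthogonal projection onto its column space, and put $\mu_r=f_r/n$ and $\bar y=\mathbb E[y\mid r,z]$.

### C.1 Moments of the attention outputs

**Lemma 7.** In both settings:

1. $\mathbb E[y\mid r]=\mu_r$, and $|z|,|x|\le K^2$.
2. The matrices $\mathbb Ezz^\top$, $\mathbb E|z|^2yy^\top$ and $\mathbb E\bar y\bar y^\top$ have norm at most $K^4/N$.
3. The quantities $\|\Sigma-I\|$, $\|N\,\mathbb Ezy^\top-P\|$ and $n\,\mathbb E|Pz-\mu_r|^2$ are small.

**Proof.** Write $e_{il}=e(s_i,a_l)$, and put $z_0=\frac1k\sum_{i\le k}e_{ii}$ and $y_0=e_{k+1,k+1}$. Given $r$, the vectors $z_0$ and $y_0$ are independent with mean $\mu_r$. From this and the definition of $\Delta$,
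$$N\,\mathbb Ez_0y_0^\top=FF^\top,\qquad\mathbb Ee_{ii}e_{ii}^\top\preceq\frac{2\Delta}NI.$$
Also $\|FF^\top-P\|=\|\Sigma-I\|$ whenever $\Sigma$ is invertible.

*Setting (b).* Here $z=z_0$, $y=y_0$ and $\bar y=\mu_r$, which gives part 1. We have $\mathbb E\mu_r\mu_r^\top=FF^\top/N$ and
$$\mathbb E(z-\mu_r)(z-\mu_r)^\top\preceq\frac{2\Delta}{kN}I.$$
Moreover $\mathbb E[|z|^2\mid r]\le1/k+1/n\le2/k$. Since $\Delta\le k$, part 2 follows. Taking the trace against $P$ gives $n\,\mathbb E|Pz-\mu_r|^2\le2\Delta/k$, which proves part 3.

*Setting (a).* Put $\theta=K^{-C}$. For $r\ne r'$ we have $|\Sigma_{rr'}|\le\alpha_{rr'}+1/(n-1)$. Bounding row sums gives $\|\Sigma-I\|\le2\theta$.

For $i\ne l$, the tokens $s_i$ and $a_l$ are independent and uniform given $r$, because $r$ is a bijection. Hence
$$\mathbb E[e_{il}\mid r]=0,\qquad\mathbb Ee_{il}e_{il}^\top\preceq\frac2{n^2}I\preceq\frac{2\theta}NI.$$
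Each of $z-z_0$ and $y-y_0$ is a combination of these cross terms, with nonnegative coefficients summing to $k$. This proves part 1. It also bounds the second moment of each difference by $2k^2\theta/N$ in norm.

In the same way, the second moments of $z$ and $y$ have norm at most $2\Delta(k+1)^2/N$. Together with $|z|\le k+1$ and $\mathbb E\bar y\bar y^\top\preceq\mathbb Eyy^\top$, this proves part 2. Lemma 10 now gives
$$N\|\mathbb Ezy^\top-\mathbb Ez_0y_0^\top\|=O(k^2\sqrt{\Delta\theta}),$$
which is small.

It remains to bound $Pz-\mu_r$. A trace bound gives $n\,\mathbb E|P(z-z_0)|^2\le2k^2\theta$. Coordinate $r'$ of $\sqrt nF^\top(e_{ii}-\mu_r)$ equals
$$\tfrac n{n-1}\big(\mathbf 1\{r'(s_i)=r(s_i)\}-\alpha_{rr'}\big).$$
This vanishes for $r'=r$, and the sum of the other variances is at most $4\theta$. Since $|Pu|^2\le2|F^\top u|^2$ for every $u$, we get $n\,\mathbb E|Pz_0-\mu_r|^2\le8\theta$. ∎

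### C.2 Proof of Lemma 4

**The batch matrices.** Let $H_t$ be the average of $\frac N2(zy^\top+yz^\top)$ over the $t$-th batch. By Lemma 7, the matrix $Nzy^\top$ has norm at most $NK^4$, and both of its second moments have norm at most $NK^8$. Lemma 9 shows that, except with probability $1/n$,
$$\|H_t-P\|\le\zeta\quad\text{for all }t\le L,$$
where $\zeta$ is small. Fix such batches. They are independent of $G$.

**Their product is nearly a projection.** Let $Q_0=I$ and $Q_t=\frac12(I+H_t)Q_{t-1}$. For $C$ large we have $L\zeta\le1$, and so $\|Q_t\|\le(1+\zeta/2)^t\le2$. The identity
$$PQ_t=PQ_{t-1}+\tfrac12P(H_t-P)Q_{t-1}$$
gives $\|PQ_L-P\|\le L\zeta$. This matrix has rank at most $m$, so its Frobenius norm is at most $L\zeta\sqrt m$.

For $b_t=\|(I-P)Q_t\|_F$, we have
$$b_t\le\tfrac12b_{t-1}+\tfrac\zeta2\big(b_{t-1}+2\sqrt m\big)\le\tfrac23b_{t-1}+\zeta\sqrt m.$$
Since $b_0\le n$ and $L\ge5\log n$, it follows that $b_L\le1/n+3\zeta\sqrt m$. Therefore
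$$\|Q_L-P\|_F^2/m\ \text{ is small.}\tag{11}$$

**SGD follows this product.** Put $U_t=W_t/T$ and $\Pi=I-\mathbf 1\mathbf 1^\top/M$. Let $\bar U_t$ be the trajectory on the same batches started from zero. Its columns remain equal, so $\pi=p$ along it. By (1), $\|\bar U_t\|_F\le n^{O(1)}$.

At a matrix with equal columns, the quadratic term of $\Psi_0$ in direction $D$ is $z^\top D\Pi D^\top y/M$. The Hessian there is
$$D\mapsto(zy^\top+yz^\top)D\Pi/M.$$
Let $D_t=U_t-\bar U_t$. While $\|D_{t-1}\|_F\le1$, Lemma 8 and Taylor expansion give
$$D_t=D_{t-1}+H_tD_{t-1}\Pi+O\big(n^{O(1)}(T+\|D_{t-1}\|_F)\|D_{t-1}\|_F\big).$$
Except with probability $1/n$, we have $\|G\|_F\le n^{O(1)}$. For $C$ large, induction gives $\|D_t\|_F\le4^t\sigma\|G\|_F\le n^{O(1)}\sigma$. Multiplying by $\Pi$ and unrolling the recursion yields
$$U_L\Pi=2^L\sigma\,(Q_LG\Pi+E),\qquad\|E\|_F\le n^{O(1)}(T+\sigma)\le n^{-2}.\tag{12}$$
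We also record that $\|W_L\|_F\le n^{O(1)}T$.

**Greedy decoding.** For a fresh prompt, put $u=\sqrt n\,(Q_L^\top z-\mu_r)$. By (12), the greedy thought maximizes
$$\langle g_j,f_r\rangle/\sqrt n+\langle g_j,u\rangle+\sqrt n\,(E^\top z)_j.$$
The third term is uniformly small. By Lemma 7 and (11),
$$\mathbb E|u|^2\le2K^4\|Q_L-P\|_F^2/m+2n\,\mathbb E|Pz-\mu_r|^2$$
is small. Since $u$ is independent of $G$,
$$\mathbb E\max_j|\langle g_j,u\rangle|\le\sqrt{2\log2M}\;\mathbb E|u|$$
is small too. Thus, except with small probability, the last two terms are uniformly small. By Lemma 1(a), they change the maximizer with small probability. ∎

### C.3 Proof of Lemma 5

Condition on Stage 1. Except with small probability, $\|W_L\|_F\le n^{O(1)-C}$ and the conditional probability $\delta=\Pr[\hat\jmath\ne J(r)]$ is small.

The answer distributions are then uniform up to $n^{O(1)-C}$. Since $\sum_a\phi(a)=0$, the updated memory satisfies
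$$W/\Lambda=\frac NB\sum_{\text{batch}}y\,e_{\hat\jmath}^\top+O(1/n)$$
in Frobenius norm. The batch term has expected squared Frobenius distance at most $N^2K^4/B$ from its mean.

To compute this mean, note that $N\,\mathbb Ey\,e_{J(r)}^\top=W^*$. The vector $\xi=e_{\hat\jmath}-e_{J(r)}$ is a function of $(r,z)$. By Lemmas 7 and 10,
$$\|N\,\mathbb Ey\xi^\top\|_F^2=N^2\|\mathbb E\bar y\xi^\top\|_F^2\le2K^4\delta N.$$
Markov's inequality proves part 1.

Call a relation *good* if no other relation has its name. By Lemma 1(b), the expected fraction of bad relations is at most $3m/M$, which is small. Let
$$W^\circ=\sum_{r\text{ good}}f_re_{J(r)}^\top.$$
Since $\|\Sigma\|\le2$, the quantity $\|W^*-W^\circ\|_F^2$ is at most $2n$ times the number of bad relations. Except with small probability, therefore, the fraction of bad relations is small, and $E'=W/\Lambda-W^\circ$ has small $\|E'\|_F^2/N$.

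For a fresh prompt,
$$\big(\langle f_{r'},z\rangle\big)_{r'}=\Sigma e_r+\sqrt nF^\top(Pz-\mu_r).$$
By Lemma 7, this vector has small mean squared distance from $e_r$. Also $\mathbb E|E'^\top z|^2\le K^4\|E'\|_F^2/N$ is small. Hence, except with small probability, $r$ is good and $W^\top z/\Lambda$ is within $1/4$ of $e_{J(r)}$. The new greedy thought is then $J(r)$.

Finally, $(r,s_i)$ is uniform over the $N$ facts, so
$$\mathbb E\Big[\mathbf 1\{r\text{ good}\}\,\big|w_{J(r)}(s_i)/\Lambda-\phi(a_i)\big|^2\Big]\le\|E'\|_F^2/N.$$
Markov's inequality proves part 2. ∎

### C.4 Proof of Lemma 6

Condition on a memory satisfying Lemma 5. Call a prompt *clean* if its subjects are distinct and the conditions in part 2 of that lemma hold for all $i\le k+1$. Both $k$ and the size of the attention batch are $O(K)$. Thus every prompt in that batch is clean, except with small probability.

At $\omega=0$, the negative derivative of the loss in $\omega_l$ is $\gamma_l$ minus the average of the coordinates of $\gamma$, where
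$$\gamma_{2i}=0,\qquad\gamma_{2i-1}=\Big\langle w_{\hat\jmath}(s_i),\ \phi(a^*)-\sum_aR_{\hat\jmath}(a)\phi(a)\Big\rangle.$$
On a clean prompt the answers are distinct, and $\gamma_{2i-1}/\Lambda$ is within $0.02$ of
$$\tfrac n{n-1}\big(\mathbf 1\{i=k+1\}-R_{J(r)}(a_i)\big).$$
Consequently, for every $l\le2k$,
$$\gamma_{2k+1}-\gamma_l\ge\Lambda\big(0.96-R_{J(r)}(a^*)\big).$$

At $\omega=0$, the distribution $R_{J(r)}$ is a symmetric function of $s_1,\dots,s_{k+1}$. Hence
$$\mathbb E\big[R_{J(r)}(a^*)\,\mathbf 1\{\text{subjects distinct}\}\big]\le\frac1{k+1}\le\frac12.$$
By Hoeffding's inequality, the batch average of this variable is at most $0.6$, except with probability $\varepsilon/2$. After the step, $\omega_{2k+1}-\omega_l\ge\Lambda/3$ for all $l\le2k$. Therefore $v_{2k+1}\ge1-2kn^{-3}\ge0.99$. ∎

### C.5 Completing the proof

In setting (a), a fresh prompt is clean except with small probability. By Lemma 6, a clean prompt satisfies
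$$\Big|\sum_iv_{2i-1}w_{J(r)}(s_i)/\Lambda-\phi(a^*)\Big|\le0.05.$$
In setting (b), Lemma 5 with $i=k+1$ gives the same bound for $w_{J(r)}(s_{k+1})/\Lambda$.

In both cases the model emits $J(r)$, and the logit of $a^*$ leads by at least $0.9\Lambda$. It samples a wrong answer with probability at most $qn^{-9}$. Finally, choose $C$ so large that each of the finitely many small quantities above, and their sum, is at most $1/(2K)\le\varepsilon/2$. ∎

## Appendix D. Proof of Proposition 3

Reveal all relation labels, and let $r$ be the test relation. The training data and the test examples reveal $r(s)$ for at most $(k+1)\nu/m+k$ subjects in expectation. The query is independent and uniform, so it is one of these subjects with probability at most $(k+1)\nu/N+k/n$.

Suppose $u\ge1$ subjects remain unseen. Given all observations, the answer for each of them is uniform over the $u$ unused answers. Unseen queries therefore contribute at most $(u/n)(1/u)=1/n$ to the accuracy. ∎

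## Appendix E. Helper lemmas

**Lemma 8 (low temperature).** Define $\Psi_T$ by $\ell(TU)=\log q-T\Psi_T(U)$, and let
$$\Psi_0(U)=\langle\mathrm{softmax}(U^\top z),U^\top y\rangle.$$
A step of Stage 1 adds to $U$ the batch average of $\frac{MN}2\nabla\Psi_T(U)$. If $|z|,|x|\le2n$ and $0<T\le1$, then
$$\|\nabla^i(\Psi_T-\Psi_0)\|\le T\,(n+\|U\|_F)^{O(1)}\quad(i=1,2),\qquad\|\nabla^3\Psi_T\|\le(n+\|U\|_F)^{O(1)}.$$
Here derivatives are multilinear forms on matrices with the Frobenius norm.

**Proof.** The update follows from $\nabla_W\ell=-\nabla\Psi_T(U)$ and $\eta/T=MN/2$.

Let $u_j$ be the columns of $U$, and put $A_j=\langle u_j,z\rangle$ and $V_{ja}=T\langle u_j,x\otimes\phi(a)\rangle$. Writing LSE for log-sum-exp, we have $T\Psi_T(U)=\Phi(T,U)$, where
$$\Phi=\log q+\mathrm{LSE}_j\big(A_j+V_{ja^*}-\mathrm{LSE}_aV_{ja}\big)-\mathrm{LSE}_jA_j.$$
The derivatives of LSE are joint cumulants. Those of orders one to four are therefore bounded by absolute constants on arguments of sup norm one. By the chain rule, the derivatives of $\Phi$ of these orders are at most $(n+\|U\|_F)^{O(1)}$ for $0\le T\le1$.

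We have $\Phi(0,U)=0$. Since $\sum_a\phi(a)=0$, we also have $\partial_T\Phi(0,U)=\Psi_0(U)$. The bounds follow by differentiating
$$\Psi_T(U)=\int_0^1(\partial_T\Phi)(\lambda T,U)\,d\lambda.\qquad∎$$

**Lemma 9 (matrix Bernstein; Tropp, 2015, Theorem 6.1.1).** Let $X$ be a random $d\times d$ matrix with $\|X\|\le b$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le V$. With probability at least $1-\delta$, the average of $B$ independent copies differs from $\mathbb EX$ in operator norm by
$$O\Big(\sqrt{V\log(2d/\delta)/B}+b\log(2d/\delta)/B\Big).$$

**Lemma 10.** For random vectors $u$ and $\xi$,
$$\|\mathbb Eu\xi^\top\|^2\le\|\mathbb Euu^\top\|\,\|\mathbb E\xi\xi^\top\|,\qquad\|\mathbb Eu\xi^\top\|_F^2\le\|\mathbb Euu^\top\|\;\mathbb E|\xi|^2.$$

**Proof.** For any scalar random variable $Y$, Cauchy–Schwarz in each unit direction gives $|\mathbb EuY|^2\le\|\mathbb Euu^\top\|\,\mathbb EY^2$. For the first bound, take $Y=\langle\xi,b\rangle$ with $b$ a unit vector. For the second, take $Y=\xi_j$ and sum over $j$. ∎
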